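# ON THE BEST MODULUS OF CONTINUITY OF A CONSTRAINED MINIMUM

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper is a sequel to the study of minimum sets by Dantzig, Folkman and Shapiro [1]. It determines how far one of their tools, a convex function that breaks the ties in many constrained problems at once, can be strengthened. It can be read independently of [1].

## ABSTRACT

Given a family of closed subsets of Euclidean space, we seek one objective function whose minimum point on each set is unique and as stable as possible. Suppose that the family carries a probability measure giving mass at least $cr^s$ to every Hausdorff ball of radius $r\le 1$. If $0<s<1$, some convex objective makes the minimum point Hölder continuous with exponent $1-s$. For convex sets and any $s>0$, the exponent $\max(1-s,\frac12)$ is attainable. Examples in the plane show that neither order can be improved, the first by any objective and the second by any quasi-convex one. We also show that, in dimension at least two, every sequence of nonempty compact sets admits an $L$-Lipschitz convex function with an $a_n$-sharp minimum on the $n$th set if and only if $\sum a_n\le L$.

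## CONTENTS

I. Closed Constraint Sets (Sections I.1–I.4)

II. Linear Constraints (Sections II.1–II.3)

References

---

Suppose that the constraint sets of a minimization problem are given, but the objective may be chosen freely, provided the same one is used for every set. How stable can the solution be made?

The question arises from Theorem I.1.11 of [1]. Given a point $y$ and nonempty closed sets $H_1,H_2,\dots$ in $E^m$, that theorem supplies a convex $\varphi$ with a unique free minimum at $y$ and a unique minimum point $x_n$ on each $H_n$. Its proof gives

$$\varphi(x)\ge\varphi(x_n)+a_n\|x-x_n\|\qquad(x\in H_n)$$

with certain constants $0<a_n<10^{-n}$. One may ask whether the constants must decay so fast, whether the sets must be countable in number, and what modulus of continuity the minimum point can be given.

The closest later result known to us is due to Topalova and Zlateva [2]. For a suitably convergent sequence of problems in a complete metric space, they show that a generic perturbation of the objective produces unique, convergent solutions. They give no rate. The parametric variational principles of [3, 4] treat uncountable families, but assume convexity and let the perturbation vary with the parameter. For convex sets, the nearest point to the origin is Hölder continuous with exponent $\frac12$ [5, 6].

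Part I treats closed sets. Summability turns out to be the exact condition on the $a_n$. We then construct, from any probability measure on a family of sets, a convex objective whose stability is controlled by that measure. For a family of size $s<1$, a form of dimension defined in Section I.1, it has modulus $O(\delta^{1-s})$. For each modulus of smaller order we give a family of size $s$ on which no objective attains it.

Part II treats convex sets, and its examples are defined by linear constraints. For quasi-convex objectives, the class used in [1, Theorem I.3.3], the best exponent that can be guaranteed is $\max(1-s,\frac12)$. Thus, in the worst case, convexity of the sets is of no help when $s\le\frac12$, and the Euclidean norm is already a best objective when $s\ge\frac12$.

# I

# CLOSED CONSTRAINT SETS

## Section I.1

Throughout, $m\ge2$. We identify $E^2$ with the complex plane and regard it as a subspace of $E^m$, so a plane example serves in every dimension.

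As in [1], $M(\varphi|H)$ is the set of points of $H$ at which $\varphi$ is least, and $M^*(\varphi|H)$ is its element when there is exactly one. For $a>0$, we say that $\varphi$ has an *$a$-sharp minimum* on $H$ if there is a $z\in H$ with $\varphi(x)\ge\varphi(z)+a\|x-z\|$ for all $x\in H$.

Let $h$ denote Hausdorff distance. A *family* is a nonempty collection $\mathcal H$ of nonempty closed subsets of $E^m$ which is a separable metric space under $h$. Any nonempty collection of nonempty compact sets qualifies. We write $B(H,r)$ for an open ball in $\mathcal H$.

A real-valued function $\varphi$ *resolves* a collection of sets if $M^*(\varphi|H)$ is defined for each of them. If $\varphi$ resolves $\mathcal H$, put

$$\Omega(\varphi,\mathcal H;\delta)=\sup\{\|M^*(\varphi|H)-M^*(\varphi|H')\| : H,H'\in\mathcal H,\ h(H,H')\le\delta\}.$$

For $s>0$, we say that $\mathcal H$ has *size $s$* if there are a Borel probability measure $\mu$ on $\mathcal H$ and a $c>0$ such that

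$$\mu(B(H,r))\ge cr^s\qquad(H\in\mathcal H,\ 0<r\le1).\tag{I.1.1}$$

A family of size $s$ also has every larger size. It contains at most $1/(cr^s)$ disjoint balls of radius $r$, so it is bounded and has upper box dimension at most $s$. Conversely, a family of upper box dimension less than $s$ has size $s$. To see this, give mass $2^{-ks}$ to each center of a smallest covering by balls of radius $2^{-k}$, sum over $k\ge1$, and normalize.

Let $[z]$ be the unit mass at $z$. For finitely supported probability measures on $E^m$ put

$$I(\nu,\nu')=\iint\|x-x'\|\,d\nu(x)\,d\nu'(x'),\qquad D(\nu,\nu')=2I(\nu,\nu')-I(\nu,\nu)-I(\nu',\nu').$$

We shall use three facts.

**(I.1.2)** If $\varphi$ is $L$-Lipschitz and bounded below, then $|\inf_H\varphi-\inf_{H'}\varphi|\le L\,h(H,H')$.

**(I.1.3)** $D(\nu,\nu')\ge0$.

**(I.1.4)** $\|z-z'\|\le D(\nu,[z])+D(\nu,[z'])$.

The first is immediate. The second is the classical fact that Euclidean distance is of negative type (Schoenberg [7]). Indeed, on a line $D=2\int(F_\nu-F_{\nu'})^2$, where $F_\nu,F_{\nu'}$ are the distribution functions, and the general case follows by averaging over projections onto lines. The third follows from the second and the identity

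$$2D\big(\nu,\tfrac12[z]+\tfrac12[z']\big)=D(\nu,[z])+D(\nu,[z'])-\|z-z'\|.$$

Our objectives are built from weighted sums of distances, as is the one in [1]. There the centers are selected one after another. We select them together, by minimizing a sum of pairwise interactions. This device comes from Bang's proof of the plank theorem [8]; see Ambrus [9] for extensions to finite sets of vectors. Their interaction is bilinear, and they vary one point at a time. In Section I.3 we must vary many.

**Lemma I.1.5.** Let $H_1,\dots,H_N$ be nonempty subsets of $E^m$, let $a_1,\dots,a_N>0$, and let $\psi:E^m\to R$. Suppose that $(x_1,\dots,x_N)$ minimizes

$$\mathcal E=\sum_j a_j\psi(x_j)+\tfrac12\sum_{j,k}a_ja_k\|x_j-x_k\|$$

on $H_1\times\dots\times H_N$, and put $\varphi(x)=\psi(x)+\sum_j a_j\|x-x_j\|$. Let $J$ be a nonempty set of indices, let $x_j'\in H_j$ for $j\in J$, and put

$$w=\sum_{J}a_j,\qquad \nu=\frac1w\sum_Ja_j[x_j],\qquad\nu'=\frac1w\sum_Ja_j[x_j'].$$

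Then

$$w\,D(\nu,\nu')\le2\Big(\int\varphi\,d\nu'-\int\varphi\,d\nu\Big).$$

In particular, $\varphi$ has an $a_j$-sharp minimum on $H_j$ at $x_j$.

*Proof.* Extend $I$ bilinearly and let $P=\sum_{j=1}^N a_j[x_j]$, so that $\mathcal E=\int\psi\,dP+\frac12I(P,P)$. Replacing $x_j$ by $x_j'$ for $j\in J$ replaces $P$ by $P+w(\nu'-\nu)$. The resulting change in $\mathcal E$ is

$$w\int\varphi\,d(\nu'-\nu)-\tfrac12w^2D(\nu,\nu'),$$

and it is nonnegative. For the last assertion take $J=\{j\}$, in which case $D(\nu,\nu')=2\|x_j'-x_j\|$. Q.E.D.

## Section I.2

Here we find which sequences of sharpness constants can always be achieved. We begin with the necessary condition, which does not require $\varphi$ to be convex. Sequences may be finite or infinite.

**Theorem I.2.1.** Let $a_n>0$ and $\sum a_n>L>0$. There are an $N$ and finite subsets $H_1,\dots,H_N$ of the unit circle such that no $L$-Lipschitz function has an $a_n$-sharp minimum on $H_n$ for every $n\le N$.

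*Proof.* Choose $N$ and $k\ge2$ so large that the numbers $r_n=(a_n/L)\sin(\pi/k)$ satisfy $\sum_{n\le N}2r_n>2\pi/k$. Then choose $\theta_1,\dots,\theta_N$ so that the open intervals $(\theta_n-r_n,\theta_n+r_n)$ cover the reals modulo $2\pi/k$. Put

$$v_j(\theta)=e^{i(\theta+2\pi j/k)},\qquad H(\theta)=\{v_j(\theta):j \bmod k\},\qquad H_n=H(\theta_n).$$

Suppose that an $L$-Lipschitz $\varphi$ has the stated minima. Given $\theta$, there are an $n$ and a $\theta'$ with $H(\theta')=H_n$ and $|\theta-\theta'|<r_n$. One of the values $\varphi(v_j(\theta'))$ lies below all the others by at least $2a_n\sin(\pi/k)=2Lr_n$. Passing from $\theta'$ to $\theta$ changes each value by less than $Lr_n$. Hence $\varphi(v_j(\theta))$ is least for exactly one index $j=j(\theta)$.

By continuity, $j(\theta)$ is locally constant on the real line, and therefore constant. But $v_j(\theta+2\pi/k)=v_{j+1}(\theta)$, so $j(\theta+2\pi/k)\equiv j(\theta)-1 \pmod k$, which is impossible. Q.E.D.

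The converse holds with the same constant and with a convex function.

**Theorem I.2.2.** Let $a_n>0$ and $A=\sum a_n<\infty$. Let $\{H_n\}$ be nonempty closed subsets of $E^m$, and let $y\in E^m$.

(a) If the $H_n$ are compact, some $A$-Lipschitz convex function has an $a_n$-sharp minimum on $H_n$ for every $n$.

(b) In general, some $3A$-Lipschitz convex $\varphi$ has these minima and also satisfies $\varphi(y)=0$ and $\varphi(x)\ge A\|x-y\|$.

*Proof.* Take $\psi=0$ for (a), and $\psi(x)=2A\|x-y\|$ for (b). For each $N$ the function $\mathcal E$ of Lemma I.1.5 attains its minimum at some $(x_1^N,\dots,x_N^N)$, by compactness in (a) and by the growth of $\psi$ in (b). Let $\varphi_N$ be the function given by the lemma, less its value at $y$. It is convex, has the stated Lipschitz constant, and satisfies

$$\varphi_N(x)\ge\varphi_N(x_n^N)+a_n\|x-x_n^N\|\qquad(x\in H_n,\ n\le N).$$

In (b) we also have $\varphi_N(x)\ge A\|x-y\|$, whence $\|x_n^N-y\|\le3\,d(y,H_n)$.

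For a finite sequence we are done. Otherwise, in both cases $x_n^N$ is bounded in $N$ for each $n$. By Ascoli's theorem and a diagonal argument, there is a subsequence along which $\varphi_N$ converges uniformly on compact sets and each $x_n^N$ converges to a point of $H_n$. All the required properties pass to the limit. Q.E.D.

Together, Theorems I.2.1 and I.2.2(a) show that $\sum a_n\le L$ is necessary and sufficient for compact sets. Part (b) strengthens [1, Theorem I.1.11] by allowing any summable sequence, prescribed before the sets are known.

## Section I.3

We now replace the weights $a_n$ by a measure. An individual set may have weight zero, but its neighbors together hold its minimum point in place.

**Theorem I.3.1.** Let $\mu$ be a Borel probability measure on a family $\mathcal H$, and let $y\in E^m$. There is a 3-Lipschitz convex $\varphi$, with $\varphi(y)=0$ and $\varphi(x)\ge\|x-y\|$, such that

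$$\mu(B(H,r))\,\|p-p'\|\le45\,r$$

whenever $r>0$, $H,H'\in\mathcal H$, $h(H,H')\le r$, $p\in M(\varphi|H)$ and $p'\in M(\varphi|H')$.

(The growth of $\varphi$ makes every minimum set nonempty. The constants do not depend on $m$.)

*Proof.* We first obtain a $\varphi$ such that, for all $H\in\mathcal H$, $r>0$ and $z,z'\in H$,

$$\mu(B(H,r))\,\|z-z'\|\le2e(z)+2e(z')+32r,\tag{1}$$

where $e(z)=\varphi(z)-\min_H\varphi$.

Suppose that $\mu$ is finitely supported, with mass $a_j>0$ at $H_j$. Apply Lemma I.1.5 with $\psi(x)=2\|x-y\|$, and subtract a constant so that $\varphi(y)=0$. Then $\varphi$ is convex and 3-Lipschitz, and $\varphi(x)\ge\|x-y\|$.

Fix $H$ and $r$, and let $J=\{j:h(H_j,H)<r\}$, so that $w=\mu(B(H,r))\le1$. If $J$ is empty, (1) is trivial. Otherwise, given $z\in H$, choose $x_j'\in H_j$ within $r$ of $z$ for each $j\in J$. By the Lipschitz condition and (I.1.2),

$$\int\varphi\,d\nu'\le\varphi(z)+3r,\qquad\int\varphi\,d\nu\ge\min_H\varphi-3r.$$

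The lemma gives $wD(\nu,\nu')\le2e(z)+12r$. Since $\nu'$ is supported within $r$ of $z$, we have $I(\nu,[z])\le I(\nu,\nu')+r$ and $I(\nu',\nu')\le2r$. Hence $D(\nu,[z])\le D(\nu,\nu')+4r$, and

$$wD(\nu,[z])\le2e(z)+16r.$$

The measure $\nu$ does not depend on $z$. Adding the same inequality for $z'$ and using (I.1.4), we get (1).

Now let $\mu$ be arbitrary. Since $\mathcal H$ is separable, there are finitely supported probability measures $\mu_k$ converging weakly to $\mu$. Let $\varphi_k$ be the corresponding functions, and pass to a subsequence converging uniformly on compact sets to a function $\varphi$.

We have $\|x-y\|\le\varphi_k(x)\le3\|x-y\|$, so all minimum points on a given $H$ lie within $3\,d(y,H)$ of $y$. Thus $\min_H\varphi_k\to\min_H\varphi$. Also $\mu(B(H,r))\le\liminf\mu_k(B(H,r))$, because the ball is open. Therefore (1) holds for $\mu$ and $\varphi$. The other properties of $\varphi_k$ are clearly preserved.

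Finally, let $p,p'$ be as in the statement, and choose $z'\in H$ with $\|z'-p'\|\le r$. Then $e(p)=0$, and $e(z')\le6r$ by (I.1.2). By (1), $\mu(B(H,r))\|p-z'\|\le44r$, and the theorem follows. Q.E.D.

**Corollary I.3.2.** If $\mathcal H$ satisfies (I.1.1) with $0<s<1$, it is resolved by a 3-Lipschitz convex $\varphi$ with

$$\Omega(\varphi,\mathcal H;\delta)\le(45/c)\,\delta^{1-s}\qquad(0<\delta\le1).$$

*Proof.* For uniqueness take $H'=H$ and let $r\to0$. For the estimate take $r=\delta$. Q.E.D.

**Corollary I.3.3.** A family of one-dimensional Hausdorff measure zero is resolved by a 3-Lipschitz convex $\varphi$ for which $H\to M^*(\varphi|H)$ is continuous.

*Proof.* For each $k\ge1$ cover $\mathcal H$ by balls $B(H_{kl},r_{kl})$ with $\sum_lr_{kl}\le4^{-k}$. Place mass $2^kr_{kl}$ at $H_{kl}$. The total is at most 1, so normalizing does not decrease these masses. For every $H$ and $k$ there is then an $r>0$ with $\mu(B(H,r))\ge2^kr$. By Theorem I.3.1, all minimum points on sets within $r$ of $H$ lie within $45\cdot2^{-k}$ of each minimum point on $H$. Q.E.D.

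*Example.* Small positive measure is not enough. The sets $\{\epsilon e^{i\theta},-\epsilon e^{i\theta}\}$ form a family of one-dimensional measure at most $\pi\epsilon$. For continuous $\varphi$, the difference $\varphi(\epsilon e^{i\theta})-\varphi(-\epsilon e^{i\theta})$ takes opposite values at $\theta=0$ and $\theta=\pi$. It vanishes somewhere, so $\varphi$ does not resolve the family.

## Section I.4

We next show that Corollary I.3.2 has the right order. The argument assembles finite examples into one convergent sequence of sets, and we arrange it so that it can be used again in Part II.

Let $\Phi$ be either the class of all real functions on $E^2$ or the class of quasi-convex ones, and let $0<\sigma\le1$. An *obstruction of order $\sigma$* for $\Phi$ consists of constants $b,C>0$ and, for infinitely many integers $N$, a finite family $\mathcal G_N$ of compact subsets of the disc $\|x\|\le2$ with a probability measure $\nu_N$, such that:

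(i) $\nu_N(B(G,r))\ge b\max(1/N,r^\sigma)$ for $G\in\mathcal G_N$ and $0<r\le1$;

(ii) $\Omega(\varphi,\mathcal G_N;CN^{-1/\sigma})\ge N^{1-1/\sigma}$ for every $\varphi\in\Phi$ that resolves $\mathcal G_N$.

**Lemma I.4.1.** Suppose that $\Phi$ has an obstruction of order $\sigma$. Let $0<s\le\sigma$, and let $\omega$ be a positive function with $\omega(\delta)=o(\delta^{1-s})$ as $\delta\to0$. There is a family $\mathcal H$ of size $s$ such that every $\varphi\in\Phi$ resolving it satisfies

$$\limsup_{\delta\to0}\ \Omega(\varphi,\mathcal H;\delta)/\omega(\delta)=\infty.\tag{2}$$

It consists of $\{0\}$ and a sequence, converging to $\{0\}$, of scaled copies of members of the $\mathcal G_N$.

*Proof.* For each $k\ge1$ choose an admissible $N_k$, and put

$$\delta_k=(2^kN_k)^{-1/s},\qquad\rho_k=\delta_kN_k^{1/\sigma}\le2^{-k/s}.$$

We take $N_k$ so large that $2^{-k}\delta_k^{1-s}\ge k\,\omega(C\delta_k)$. Call the sets $\rho_kG$, $G\in\mathcal G_{N_k}$, the $k$th group. Let $\mathcal H$ consist of all the groups and $\{0\}$.

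If $\varphi\in\Phi$ resolves $\mathcal H$, then (ii), applied to $x\to\varphi(\rho_kx)$, gives

$$\Omega(\varphi,\mathcal H;C\delta_k)\ge N_k\delta_k=2^{-k}\delta_k^{1-s}\ge k\,\omega(C\delta_k).$$

This proves (2).

To check the size, transport $2^{-k}\nu_{N_k}$ to the $k$th group, and let $\mu$ be the sum of these measures. Given $0<r\le1$, let $l$ be the least positive integer with $5\cdot2^{-l/s}<r$. Then $2^{-(l-1)}\ge(r/5)^s\ge r^s/5$. There are three cases.

If $H$ is $\{0\}$ or belongs to a group $k\ge l$, then $B(H,r)$ contains the whole $l$th group. Its measure is at least $2^{-l}\ge r^s/10$.

If $H$ belongs to a group $k<l$ and $r\ge\rho_k$, then (i) with radius 1 gives measure at least $2^{-k}b\ge br^s/5$.

If $H$ belongs to a group $k<l$ and $r<\rho_k$, then (i) gives measure at least

$$2^{-k}b\max\big(1/N_k,(r/\rho_k)^\sigma\big)=b\,\delta_k^s\max\big(1,(r/\delta_k)^\sigma\big)\ge br^s.$$

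Q.E.D.

**Theorem I.4.2.** Let $0<s\le1$, and let $\omega$ be positive with $\omega(\delta)=o(\delta^{1-s})$. There is a compact countable family of size $s$, consisting of plane sets with at most two points, such that (2) holds for every function resolving it.

*Proof.* It suffices to give an obstruction of order 1 for all functions. We use a discrete form of the fact that the circle has no continuous square root.

For $N\ge2$ let $\mathcal G_N$ consist of the $N$ sets $G_j=\{e^{i\pi j/N},-e^{i\pi j/N}\}$, with equal masses. Since $h(G_j,G_{j+l})\le\pi|l|/N$, condition (i) holds with $b=1/\pi$.

Let $p_j=M^*(\varphi|G_j)$. For each $j$ we have $p_{j+1}=\pm e^{i\pi/N}p_j$. The minus sign must occur, since otherwise $p_N=-p_0$, although $G_N=G_0$. Where it occurs, $\|p_{j+1}-p_j\|=2\cos(\pi/2N)\ge1$. Thus (ii) holds with $C=\pi$. Q.E.D.

# II

# LINEAR CONSTRAINTS

## Section II.1

The proof of Theorem I.4.2 applies to any rule for selecting a point from each set. No such proof can work for compact convex sets, because the Steiner point is a Lipschitz selection (see [10]). A lower bound must use the fact that all the selected points minimize one function. In this section we obtain the needed consequence of that fact.

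Let $N\ge32$, $\theta=\pi/N$, and $\lambda_\gamma(x)=\operatorname{Re}(xe^{-i\gamma})$. For $0\le j<N$ put

$$c_j=(2j+1)\theta,\qquad v_j^\pm=e^{i(c_j\pm\theta)},$$

$$W_j^\pm=\{x:\lambda_\gamma(x-v_j^\pm)\ge0\text{ for }\gamma=c_j-4\theta\text{ and }\gamma=c_j+4\theta\}.$$

Each $W_j^\pm$ is a nearly flat wedge with its vertex on the unit circle. If $|\gamma-c_j|<4\theta$, then $\lambda_\gamma$ is a positive combination of the two defining functionals. Hence

$$M(\lambda_\gamma|W_j^\pm)=\{v_j^\pm\}\qquad\text{if }|\gamma-c_j|<4\theta.\tag{II.1.1}$$

**Theorem II.1.2.** Let $K_j^\pm$ be convex sets, each with more than one point, such that $v_j^\pm\in K_j^\pm\subset W_j^\pm$. Let $\varphi$ be a quasi-convex function resolving these $2N$ sets, and put $p_j^\pm=M^*(\varphi|K_j^\pm)$. Then $\|p_j^+-p_j^-\|\ge\pi/N$ for some $j$.

(Continuity of $\varphi$ is not assumed.)

*Proof.* Let $Q$ be the convex hull of the points $p_j^\pm$. Modulo $2\pi$, every $\gamma$ lies in one of the intervals $[c_j-\theta,c_j+\theta]$ and is within $\theta$ of one of its ends. By (II.1.1), with the corresponding sign, $\lambda_\gamma(p_j^\pm)\ge\lambda_\gamma(v_j^\pm)\ge\cos\theta$. Thus

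$$\max_Q\lambda_\gamma\ge\cos\theta\qquad\text{for every }\gamma.\tag{3}$$

In particular, $Q$ has interior points.

Among the $p_j^\pm$ choose one, $p$, at which $\varphi$ is largest, and let $K$ be its set. After a rotation and possibly a reflection, we may suppose that its central angle is $c_j=0$ and its sign is $+$. Its vertex is then $v=e^{i\theta}$.

Quasi-convexity gives $\varphi\le\varphi(p)$ on $Q$. Since $p$ is the only minimum point on $K$, we have $Q\cap K=\{p\}$. As $K$ contains a segment issuing from $p$, the point $p$ is not interior to $Q$. So $K$ misses the interior of $Q$, and by separation there is a $\gamma$ with

$$\max_Q\lambda_\gamma=\lambda_\gamma(p)=\min_K\lambda_\gamma.$$

By (3), $\cos(\gamma-\theta)=\lambda_\gamma(v)\ge\lambda_\gamma(p)\ge\cos\theta$. We may therefore take $0\le\gamma\le2\theta$, and (II.1.1) forces $p=v$.

Write the other minimum point with the same index as $q=e^{-i\theta}+X+iY$, with $X,Y$ real. Membership in its wedge says that

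$$X\ge|Y|\tan4\theta.$$

We have $q-p=X+i(Y-2\sin\theta)$. Put $t=|Y-2\sin\theta|$. Since $q\in Q$, we have $\lambda_\gamma(q-p)\le0$, and so

$$X\le t\tan2\theta\le\tfrac12\,t\tan4\theta.$$

Hence $|Y|\le t/2$, and $2\sin\theta\le t+|Y|\le3t/2$. It follows that $\|q-p\|\ge t\ge\frac43\sin\theta\ge\theta$. Q.E.D.

## Section II.2

We now choose the sets $K_j^\pm$ so that they form a small family. Their vertices run around a circle, which is one-dimensional. Nevertheless, all the sets belonging to a dyadic arc of length $\beta$ can be made to agree to within $O(\beta^2)$. This is the source of the critical size $\frac12$.

**Theorem II.2.1.** The quasi-convex functions have an obstruction of order $\frac12$ consisting of convex polygons.

*Proof.* Let $N=2^n$ with $n\ge5$, and put $\beta_l=2\pi/2^l$. For $5\le l\le n$, divide $[0,2\pi]$ into intervals of length $\beta_l$, said to be of level $l$. Those of level $n$ are the intervals $U_j=[c_j-\theta,c_j+\theta]$. To an interval $U$ of any of these levels, with center $c$ and length $\beta$, attach the segment

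$$S_U=\{e^{ic}(1+8\beta^2+it):|t|\le\beta\}.$$

Let $K_j^\pm$ be the convex hull of $v_j^\pm$ and of all the $S_U$ with $U\supset U_j$. Since $\beta\le\pi/16<1/5$, these polygons lie in the disc of radius 2. We need two lemmas.

**Lemma II.2.2.** $K_j^\pm\subset W_j^\pm$.

*Proof.* Let $U\supset U_j$ have center $c$ and length $\beta$, and let $|\gamma-c_j|=4\theta$. Since $4\theta\le2\beta$, we have $|\gamma-c|\le5\beta/2$. For $x\in S_U$,

$$\lambda_\gamma(x)\ge(1+8\beta^2)\big(1-\tfrac{25}8\beta^2\big)-\tfrac52\beta^2=1+\beta^2\big(\tfrac{19}8-25\beta^2\big)\ge1\ge\lambda_\gamma(v_j^\pm).$$

So $W_j^\pm$ contains $S_U$. It also contains $v_j^\pm$ and is convex. Q.E.D. (II.2.2).

**Lemma II.2.3.** If $U_j$ and $U_k$ lie in one interval of level $l$, then any two of the polygons $K_j^\pm,K_k^\pm$ are at Hausdorff distance at most $12\beta_l^2$.

*Proof.* Let $U'$ be one half of an interval $U$ with center $c$ and length $\beta$. A point of $S_{U'}$ has the form $e^{ic}u$, where

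$$u=e^{\pm i\beta/4}(1+2\beta^2+it),\qquad|t|\le\beta/2.$$

We have $|\operatorname{Im}u|\le(1+2\beta^2)\beta/4+\beta/2\le\beta$, and

$$1\le(1+2\beta^2)(1-\beta^2/32)-\beta^2/8\le\operatorname{Re}u\le1+3\beta^2.$$

So every point of $S_{U'}$ is within $8\beta^2$ of $S_U$. Similarly, $v_j^\pm$ is within $8\beta_n^2+1-\cos(\beta_n/2)\le9\beta_n^2$ of $S_{U_j}$.

Now let $U$ be the common interval of level $l$. The segments of level at most $l$ are shared by the polygons in question. Every other generating point of any of them is within

$$9\beta_l^2\big(1+\tfrac14+\tfrac1{16}+\cdots\big)=12\beta_l^2$$

of $S_U$. Distance to a convex set is a convex function, so the bound extends from the generating points to the polygons. Q.E.D. (II.2.3).

Let $\mathcal G_N$ consist of the $K_j^\pm$, with mass $1/(2N)$ for each index and sign. Theorem II.1.2 and the two lemmas show that, for every quasi-convex $\varphi$ resolving $\mathcal G_N$, there is a $j$ with

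$$h(K_j^+,K_j^-)\le48\pi^2/N^2,\qquad\|p_j^+-p_j^-\|\ge\pi/N.\tag{4}$$

This gives (ii) with $C=48\pi^2$.

For (i), note first that every ball has mass at least $1/(2N)$. Given $0<r\le1$, let $l\ge5$ be least with $12\beta_l^2<r$. Either $l=5$ or $48\beta_l^2\ge r$. In both cases $\beta_l\ge\sqrt r/7$, so $2^{-l}\ge\sqrt r/44$. If $l\le n$, a ball of radius $r$ has mass at least $2^{-l}$ by Lemma II.2.3. If $l>n$, it has mass at least $1/(2N)\ge2^{-l}$. Thus (i) holds with $b=1/44$. Q.E.D. (II.2.1).

**Theorem II.2.4.** Let $s>0$ and $\kappa=\max(1-s,\frac12)$.

(a) Every family $\mathcal H$ of convex sets of size $s$ is resolved by a Lipschitz convex $\varphi$ with $\Omega(\varphi,\mathcal H;\delta)=O(\delta^\kappa)$.

(b) Let $\omega$ be positive with $\omega(\delta)=o(\delta^\kappa)$. There is a family of size $s$, consisting of $\{0\}$ and a sequence of convex polygons converging to it, such that (2) holds for every quasi-convex function resolving it.

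*Proof.* For $s\le\frac12$, part (a) is Corollary I.3.2, and part (b) follows from Theorem II.2.1 and Lemma I.4.1.

Let $s>\frac12$. The example for size $\frac12$ also has size $s$, which proves (b). Part (a) is the known estimate for $\varphi(x)=\|x\|$ [5, 6], whose proof is short. Let $z,z'$ be the minimum points on $H,H'$, and let $h(H,H')\le\delta$. Since $z\cdot(x-z)\ge0$ on $H$, we have $z\cdot(z'-z)\ge-\|z\|\delta$. Adding the symmetric inequality gives

$$\|z-z'\|^2\le(\|z\|+\|z'\|)\,\delta.$$

The norms on the right are bounded because $\mathcal H$ is bounded. Q.E.D.

The construction for (b) places no fixed bound on the number of sides of the polygons. We have not determined the best exponent for families of size $s$ when such a bound is imposed.

## Section II.3

We close with three results that do not involve the notion of size. The first shows that the best Lipschitz constant obtainable for $N$ sets is of order $N$ in the worst case, even for convex sets when the objective is quasi-convex.

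**Corollary II.3.1.** Every family of $N$ sets is resolved by a convex $\varphi$ for which $H\to M^*(\varphi|H)$ is $45N$-Lipschitz. For $N=2^n\ge32$, there are $2N$ convex polygons on which this map has Lipschitz constant at least $N/(48\pi)$ for every quasi-convex $\varphi$ resolving them.

*Proof.* Apply Theorem I.3.1 with equal masses and $r=h(H,H')$. The second statement follows from (4). Q.E.D.

Section II.1 of [1] shows that, for a continuous quasi-convex objective, a unique solution depends continuously on the coefficients at every nondegenerate system of linear inequalities. Here nondegenerate means that the feasible set has interior points and no constraint function vanishes identically. For the Euclidean norm, the dependence is Lipschitz in the right-hand side when the matrix is fixed [11], but need not be Lipschitz when the matrix varies [12]. The next corollary shows that no other quasi-convex objective avoids this.

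Let $\mathcal F$ be the set of systems

$$u_1\cdot x\ge b_1,\qquad u_2\cdot x\ge b_2$$

in $E^2$, where $\|u_1\|=\|u_2\|=1$, $u_1\cdot u_2\ge0$, and $0\le b_1,b_2\le1$. This set is compact. Each member is nondegenerate, since $x=2(u_1+u_2)$ satisfies it strictly.

**Corollary II.3.2.** Let $\varphi$ be quasi-convex, with a unique minimum point on the feasible set of every system in $\mathcal F$. For arbitrarily small $\delta>0$, there are two systems in $\mathcal F$ with the same matrix, whose right-hand sides differ by at most $\delta$ in each entry, and whose minimum points are at least $\sqrt{\delta/8}$ apart.

*Proof.* Take $K_j^\pm=W_j^\pm$ in Theorem II.1.2. The systems defining $W_j^+$ and $W_j^-$ belong to $\mathcal F$ and have the same matrix. Their right-hand sides are $\cos3\theta$ and $\cos5\theta$, in opposite orders. These differ by $2\sin\theta\sin4\theta\le8\theta^2$. Put $\delta=8\theta^2$ and let $N$ grow. Q.E.D.

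Finally, summability cannot be dropped from Theorem I.2.2(b) even when each constraint is one linear equation.

**Theorem II.3.3.** Let $a_n>0$ and $\sum a_n>\pi L>0$. There are finitely many lines $H_1,\dots,H_N$ in $E^2$ such that no $L$-Lipschitz convex function has an $a_n$-sharp minimum on $H_n$ for every $n\le N$.

*Proof.* Choose $z_1,\dots,z_N$ on the unit circle so that every point of the circle is at angular distance less than $a_n/L$ from some $z_n$. Let $H_n$ be the tangent at $z_n$, and suppose that $\varphi$ is a function of the kind described. Let $z_0$ maximize $\varphi$ on the circle, and choose $n$ so that the angle $\Delta$ between $z_0$ and $z_n$ is less than $a_n/L$.

Let $\tau$ be the unit vector along $H_n$ which, at $z_n$, points away from the minimum point on $H_n$. If that point is $z_n$, take either direction. By sharpness and convexity, the directional derivative of $\varphi$ at $z_n$ along $\tau$ is at least $a_n$. So there is a subgradient $g$ at $z_n$ with $g\cdot\tau\ge a_n$ and $\|g\|\le L$. Put $u=g/\|g\|$. Since $\tau\cdot z_n=0$, we have $\|u-z_n\|\ge a_n/\|g\|$. Hence

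$$\varphi(z_0)-\varphi(z_n)\ge\varphi(u)-\varphi(z_n)\ge g\cdot(u-z_n)=\tfrac12\|g\|\,\|u-z_n\|^2\ge\frac{a_n^2}{2L}.$$

On the other hand, a subgradient $g_0$ at $z_0$ satisfies $g_0\cdot(x-z_0)\le0$ on the circle, so $g_0=\|g_0\|z_0$. Therefore

$$\varphi(z_0)-\varphi(z_n)\le g_0\cdot(z_0-z_n)\le L(1-\cos\Delta)<\frac{a_n^2}{2L}.$$

The two estimates are incompatible. Q.E.D.

## REFERENCES

1. Dantzig, G. B., J. H. Folkman, and N. Shapiro, *On the Continuity of the Minimum Set of a Continuous Function*, The RAND Corporation, RM-4657-PR, February 1966; also *J. Math. Anal. Appl.*, Vol. 17, 1967, pp. 519–548.

2. Topalova, H., and N. Zlateva, "Simultaneous Perturbed Minimization of a Convergent Sequence of Functions," arXiv:2310.19749, 2023.

3. Georgiev, P. G., "Parametric Borwein–Preiss Variational Principle and Applications," *Proc. Amer. Math. Soc.*, Vol. 133, 2005, pp. 3211–3225.

4. Deville, R., and A. Procházka, "A Parametric Variational Principle and Residuality," *J. Funct. Anal.*, Vol. 256, 2009, pp. 3568–3587.

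5. Daniel, J. W., "The Continuity of Metric Projections as Functions of the Data," *J. Approx. Theory*, Vol. 12, 1974, pp. 234–239.

6. Attouch, H., and R. J.-B. Wets, "Quantitative Stability of Variational Systems II: A Framework for Nonlinear Conditioning," *SIAM J. Optim.*, Vol. 3, 1993, pp. 359–381.

7. Schoenberg, I. J., "Metric Spaces and Positive Definite Functions," *Trans. Amer. Math. Soc.*, Vol. 44, 1938, pp. 522–536.

8. Bang, T., "A Solution of the 'Plank Problem'," *Proc. Amer. Math. Soc.*, Vol. 2, 1951, pp. 990–993.

9. Ambrus, G., "A Generalization of Bang's Lemma," arXiv:2201.08823, 2022.

10. Przesławski, K., and D. Yost, "Continuity Properties of Selectors and Michael's Theorem," *Michigan Math. J.*, Vol. 36, 1989, pp. 113–134.

11. Yen, N. D., "Lipschitz Continuity of Solutions of Variational Inequalities with a Parametric Polyhedral Constraint," *Math. Oper. Res.*, Vol. 20, 1995, pp. 695–708.

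12. Robinson, S. M., "Generalized Equations and Their Solutions, Part II: Applications to Nonlinear Programming," *Math. Programming Study*, Vol. 19, 1982, pp. 200–221.
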